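\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,xspace,lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NSGA}{\mbox{NSGA-II}\xspace}
\newcommand{\SMS}{\mbox{SMS-EMOA}\xspace}
\newcommand{\omm}{\textsc{OneMaxMin}}
\newcommand{\omim}{\textsc{OneMinMax}\xspace}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cDis}{cDis}
\DeclareMathOperator{\E}{E}

\title{A Simple Proof of the Runtime of Multiobjective Evolutionary Algorithms for Problems with Different Degrees of Conflict}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The benchmark $\omm_k$ has two objectives that conflict in $k$ of the $n$ bit positions. Zheng (2024) showed that the (G)SEMO, MOEA/D, \NSGA, and \SMS cover its Pareto front in an expected number of $O(\max\{k,1\}n\ln n)$ function evaluations. His proof first reaches the front and then moves along it, and it does so separately for the algorithms with and without decomposition.

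This paper gives one short proof for all these algorithms. To each Pareto front point we attach a gap that respects dominance and that one mutation shrinks by a factor of $1-\Omega(1/n)$ in expectation, whether or not the parent is Pareto optimal. The runtime bounds follow by summing the gaps. For the \NSGA, a single count of crowding distances settles both survival and tournament selection.

The proof is self-contained. It covers all degrees of conflict, population sizes, and operators of the original result.
\end{abstract}

\section{Introduction}
Multiobjective evolutionary algorithms (\emph{MOEAs}) are a standard tool for problems whose objectives conflict. Their runtime analysis began with the SEMO~\cite{LTZ04} and now extends to the MOEA/D~\cite{LZZZ16}, the \NSGA~\cite{ZD23}, and the \SMS~\cite{BZLQ23,ZD24}. To see how the amount of conflict affects them, Zheng~\cite{Zhe24} studied the class $\omm_k$, which runs from two identical objectives ($k=0$) through COCZ ($k=n/2$) to \omim ($k=n$). He showed that weighted sums miss Pareto front points for $k>2$, and that the $\varepsilon$-constraint approach depends on well-chosen parameters. His main result~\cite[Theorems~17 and~23]{Zhe24} is that the common MOEAs solve the whole class. For every $k\in[0..n]$, the expected number of function evaluations to cover the Pareto front is
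\begin{itemize}
\item $O(\max\{k,1\}n\ln n)$ for the (G)SEMO and for the MOEA/D with $k+1$ subproblems,
\item $O(\mu n\ln n)$ for the \SMS with population size $\mu\ge k+1$, and
\item $O(Nn\ln n)$ for the \NSGA with population size $N\ge4(k+1)$.
\end{itemize}

Like other analyses of COCZ-type problems, the proof treats reaching the Pareto front and spreading along it as different processes. The MOEA/D then needs its own analysis, with its own phases and a case study of the subproblems. It is natural to ask whether these distinctions are needed.

This paper shows that they are not. Our starting point is that the Hamming distance from an \emph{arbitrary} solution $x$ to the solutions with a given Pareto optimal value $v$ equals the larger component of $v-f(x)$. As a Hamming distance, this quantity is easily reduced by mutation. As a non-increasing function of both objectives, it cannot grow when $x$ is replaced by a dominating solution. With weights on its two components, it is the subproblem of the MOEA/D up to scale and an additive constant. Hence one estimate (Lemma~\ref{lem:gap}) drives all the algorithms, and both runtime theorems (Theorems~\ref{thm:moead} and~\ref{thm:moeas}) follow by linearity of expectation. The time at which the first Pareto optimum appears plays no role. At no extra cost, the MOEA/D result extends to standard bit-wise mutation and to all neighborhood sizes.

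Section~\ref{sec:pre} fixes the notation and reviews earlier proofs. Section~\ref{sec:omm} presents the benchmark and the key estimate, Section~\ref{sec:moeas} applies it to the algorithms, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
The set of integers from $i$ to $j$ is written $[i..j]$. Inequalities between vectors are componentwise, and populations are multisets. Throughout, $n\ge2$ and $k\in[0..n]$, and all constants in the $O$-notation are absolute.

\subsection{Bi-objective Pseudo-Boolean Optimization}
We maximize $f=(f_1,f_2):\{0,1\}^n\to\R^2$. We call $f(x)$ the \emph{value} of $x$, and $x$ a \emph{representative} of this value. A solution $x$ \emph{weakly dominates} $y$, written $x\succeq y$, if $f(x)\ge f(y)$, and it \emph{dominates} $y$ if also $f(x)\ne f(y)$. The \emph{first front} of a population consists of the members that no other member dominates, and their values are the \emph{non-dominated values} of the population. Further fronts are obtained by removing the first front and repeating. The \emph{Pareto front} is the set of non-dominated values of $\{0,1\}^n$. The \emph{runtime} is the number of function evaluations until the population contains a representative of every Pareto front point.

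\emph{One-bit mutation} flips one uniformly chosen bit. \emph{Standard bit-wise mutation} flips each bit independently with probability $1/n$. We only use that both operators create any given Hamming neighbor of the parent with probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$.

\subsection{Literature Review on Runtime Proofs}
The two-phase analysis of COCZ goes back to Laumanns, Thiele, and Zitzler~\cite{LTZ04}. Independently of Zheng, Antipov, K\"otzing, and Radhakrishnan~\cite{AKR24} obtained the (G)SEMO bound for a problem equivalent to $\omm_k$.

The closest proofs to ours follow the distance to each Pareto front point separately and then apply a tail bound and a union bound. This idea appears in the many-objective analyses of Opris, Dang, Neumann, and Sudholt~\cite{ODNS24}, Wietheger and Doerr~\cite{WD24}, and Ren, Bian, Li, and Qian~\cite{RBLQ24}. For the LOTZ benchmark, \cite{WD24} also uses that a dominating solution is at least as close to the target. For COCZ, however, both \cite{ODNS24} and~\cite{WD24} begin with a separate phase that optimizes the cooperative bits. Doerr, Krejca, and Weeks~\cite{DKW24} applied multiplicative drift to the subproblems of the MOEA/D on \omim, where every solution is Pareto optimal. From them and from~\cite{Zhe24} we take the step of first waiting for the reference point of the MOEA/D to become optimal.

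The gap that we use is a classical object. It is a weighted Tchebycheff achievement function~\cite{Wie80}, and with unit weights it is the additive $\varepsilon$-indicator~\cite{ZTL03} of one point against another. Our contribution is to show that it has multiplicative drift on the whole search space of $\omm_k$.

The survival of non-dominated values was proved by Zheng and Doerr for the \NSGA~\cite[Lemma~1]{ZD23} and for the \SMS~\cite[Lemma~4]{ZD24}, and we repeat their argument for the latter. In~\cite{ZD23} they also treat binary tournaments on \omim by counting the individuals that can beat a desired parent. Our Lemma~\ref{lem:crowd} obtains such a count by summing crowding distances, a device known from their work on approximation~\cite{ZD22}.

\subsection{Multiplicative Drift}
Our only probabilistic tool is the following form of the multiplicative drift theorem~\cite{DJW12}. We include the short proof, which follows~\cite{DG13}.

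\begin{lemma}\label{lem:drift}
Let $K\ge1$ be an integer and $\delta\in(0,1)$. Let $\Phi_0,\Phi_1,\dots$ be random variables in $[0..K]$ with $\E[\Phi_{t+1}]\le(1-\delta)\E[\Phi_t]$ for all $t$. Then $\tau=\inf\{t\mid\Phi_t=0\}$ satisfies $\E[\tau]\le(2+\ln K)/\delta$.
\end{lemma}
\begin{proof}
We have $\Pr[\tau>t]\le\E[\Phi_t]\le K(1-\delta)^t$. In $\E[\tau]=\sum_{t\ge0}\Pr[\tau>t]$, the first $\lceil(\ln K)/\delta\rceil$ terms are at most $1$ each, and the others sum to at most $1/\delta$.
\end{proof}

\section{\texorpdfstring{$\omm_k$}{OneMaxMin-k}}\label{sec:omm}
This section contains everything that we need to know about the benchmark.

\begin{definition}[\cite{Zhe24}]
The function $\omm_k:\{0,1\}^n\to\R^2$ is
\[
f(x)=\Bigg(\sum_{j=1}^n x_j,\ \sum_{j=1}^{n-k}x_j+\sum_{j=n-k+1}^n(1-x_j)\Bigg).
\]
\end{definition}

Let $a(x)$ be the number of zeros among the first $n-k$ bits of $x$, and $b(x)$ the number of ones among the last $k$ bits. With $v_i=(n-k+i,\,n-i)$ for $i\in[0..k]$, the definition reads
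\begin{equation}\label{eq:f}
f(x)=v_{b(x)}-(a(x),a(x)).
\end{equation}

\begin{lemma}[{\cite[Lemmas~2 and~3]{Zhe24}}]\label{lem:front}
The Pareto front is $\{v_0,\dots,v_k\}$, and every population has at most $k+1$ non-dominated values.
\end{lemma}
\begin{proof}
The $v_i$ are attained and pairwise incomparable. By~\eqref{eq:f}, every value is at most some $v_i$, and any two solutions with the same $b$ are comparable.
\end{proof}

We now measure how far a solution falls short of $v_i$. The weights below are chosen to match the MOEA/D. For the other algorithms, unit weights would do equally well.

\begin{definition}
Let $(\alpha_i,\beta_i)=(i,k-i)$ for $0<i<k$, and $(\alpha_i,\beta_i)=(1,1)$ for $i\in\{0,k\}$. The \emph{gap} of $x$ to $v_i$ is
\[
g_i(x)=\max\big\{\alpha_i\,(n-k+i-f_1(x)),\ \beta_i\,(n-i-f_2(x))\big\}.
\]
\end{definition}

The gap depends only on $f(x)$, and $x\succeq y$ implies $g_i(x)\le g_i(y)$. The following lemma is the heart of the proof.

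\begin{lemma}\label{lem:gap}
Let $i\in[0..k]$ and $x\in\{0,1\}^n$. Then $g_i(x)\in[0..n^2]$, and $g_i(x)=0$ if and only if $f(x)=v_i$. If $y$ arises from $x$ by one-bit or standard bit-wise mutation, then
\[
\E\big[\min\{g_i(x),g_i(y)\}\big]\le\Big(1-\frac1{2en}\Big)g_i(x).
\]
\end{lemma}
\begin{proof}
Write $a=a(x)$, $c=i-b(x)$, and $d=a+|c|\le n$. By~\eqref{eq:f},
\begin{equation}\label{eq:g}
g_i(x)=\max\{\alpha_i(a+c),\ \beta_i(a-c)\}.
\end{equation}
The larger of the two numbers $a\pm c$ is $d$, and both weights lie in $[1..n]$. Hence $d\le g_i(x)\le nd$. As $d=0$ means $f(x)=v_i$, the first two claims follow, and we may assume $d\ge1$.

We claim that there are at least $d/2$ single-bit flips that turn each of the numbers $s\in\{a+c,a-c\}$ into at most $\max\{s-1,0\}$.
\begin{itemize}
\item If $a\ge|c|$, flip any of the $a\ge d/2$ zeros among the first $n-k$ bits. Both numbers drop by one.
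\item If $a<|c|$, flip any of the last $k$ bits that moves $b(x)$ towards $i$. Since $i\in[0..k]$, there are at least $|c|>d/2$ such bits. The larger number drops by one, and the smaller one rises from $a-|c|\le-1$ to at most $0$.
\end{itemize}
Since $s\le d$, we have $s-1\le(1-1/d)s$. By~\eqref{eq:g}, each of these flips thus leads to a gap of at most $(1-1/d)g_i(x)$. The expected gain is therefore at least
\[
\frac d2\cdot\frac1{en}\cdot\frac{g_i(x)}{d}=\frac{g_i(x)}{2en}.\qedhere
\]
\end{proof}

Every potential below is a sum of at most $k+1$ gaps, so we always use Lemma~\ref{lem:drift} with $K=2n^3$. We abbreviate $L=2+\ln(2n^3)=O(\ln n)$.

\section{Multiobjective Evolutionary Algorithms}\label{sec:moeas}
It remains to see that each algorithm keeps its best solution for every gap and mutates it often enough. The algorithms start from random solutions, but our bounds hold for any initial population.

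\subsection{MOEA/D}
\subsubsection{Algorithm Description}
As in~\cite{Zhe24}, the MOEA/D~\cite{ZL07} uses the weights $w_i=i/k$ for $i\in[0..k]$. For $k=0$ the objectives coincide, so the weight is irrelevant and we set $w_0=0$. The population holds one solution $x^{(i)}$ for each subproblem
\[
h_i(x)=\max\{w_i|z_1^*-f_1(x)|,\ (1-w_i)|z_2^*-f_2(x)|\},
\]
which is to be minimized. The reference point $z^*$ consists of the largest $f_1$ and $f_2$ values seen so far. The neighborhood $B_i$ consists of the indices of the $T\ge1$ weights closest to $w_i$, so $i\in B_i$.

In one iteration, the algorithm does the following for $i=0,\dots,k$ in turn. It mutates $x^{(i)}$ into an offspring $y$, updates $z^*$, and then sets $x^{(j)}=y$ for all $j\in B_i$ with $h_j(y)\le h_j(x^{(j)})$. An archive stores the non-dominated values seen so far. It does not influence the search, and it covers the Pareto front no later than the population does.

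\subsubsection{Runtime Analysis}
The case of $T=1$ and one-bit mutation in the next theorem is \cite[Theorem~17]{Zhe24}.

\begin{theorem}\label{thm:moead}
With either mutation operator and any neighborhood size, the expected runtime of the above MOEA/D on $\omm_k$ is $O(\max\{k,1\}n\ln n)$.
\end{theorem}
\begin{proof}
Let $I\subseteq[0..k]$. Suppose that from the current iteration on, for all $i\in I$, the test $h_i(y)\le h_i(x^{(i)})$ is equivalent to $g_i(y)\le g_i(x^{(i)})$. Then $g_i(x^{(i)})$ never increases, and Lemma~\ref{lem:gap} applies to it once per iteration. So $\sum_{i\in I}g_i(x^{(i)})$ satisfies Lemma~\ref{lem:drift} with $\delta=1/(2en)$. After at most $2enL$ iterations in expectation, $f(x^{(i)})=v_i$ holds for all $i\in I$.

For $I=\{0,k\}$, the supposition holds from the start. Indeed, on all solutions seen so far we have $h_0=z_2^*-f_2$ and $h_k=z_1^*-f_1$, while \eqref{eq:f} and~\eqref{eq:g} give $g_0=n-f_2$ and $g_k=n-f_1$. Once these two subproblems are solved, $z^*=(n,n)$ forever. From then on the supposition holds for $I=[0..k]$, because for $0<i<k$,
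\[
k\,h_i(x)=\max\{i(n-f_1(x)),\ (k-i)(n-f_2(x))\}=i(k-i)+g_i(x).
\]
In total, at most $4enL$ iterations are needed in expectation. Each of them, like the initialization, costs $k+1$ evaluations.
\end{proof}

\subsection{MOEAs without Decomposition}
\subsubsection{Algorithm Descriptions}
In iteration $t$, each of the following algorithms selects parents from its population $P_t$ and mutates them independently. It then chooses $P_{t+1}$ from the multiset $R_t$ that consists of $P_t$ and the offspring.

The \emph{SEMO} uses one-bit mutation and the \emph{GSEMO} uses standard bit-wise mutation. Both start from one solution and mutate one uniformly chosen parent per iteration. The offspring is discarded if a member of $P_t$ dominates it. Otherwise it is added, and the old members that it weakly dominates are removed.

The \emph{\SMS}~\cite{BNE07} has population size $\mu$ and also mutates one uniformly chosen parent. From the last front of $R_t$ it removes a member with the smallest hypervolume contribution. The contribution of $x$ is the area of the part of the box $\{q\in\R^2\mid r\le q\le f(x)\}$ that lies in the box of no other member of this front. As in~\cite{Zhe24}, the reference point $r$ is strictly below all values in both coordinates, for example $r=(-1,-1)$.

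The \emph{\NSGA}~\cite{DPAM02} has population size $N$. It prefers individuals in earlier fronts, then those with larger crowding distance, and it breaks the remaining ties uniformly at random. To compute the crowding distances in a front $F$, sort $F$ into one list by $f_1$ and into another by $f_2$, with equal entries in any order. The at most four \emph{ends} of these lists have $\cDis=\infty$. Every other member $x$ has
\[
\cDis(x)=\frac{\gamma_1(x)}{\rho_1}+\frac{\gamma_2(x)}{\rho_2}.
\]
Here $\gamma_j(x)\ge0$ is the difference in $f_j$ between the two neighbors of $x$ in list~$j$, $\rho_j=\max_Ff_j-\min_Ff_j$, and $0/0$ is read as $0$. The $N$ best members of $R_t$ form $P_{t+1}$.

The \NSGA chooses its $N$ parents in one of three ways. \emph{Fair selection} takes every member of $P_t$ once. \emph{Random selection} takes a uniformly chosen member in each of $N$ independent rounds. \emph{Binary tournament selection} draws two members uniformly (with or without replacement) in each of $N$ independent rounds, and takes the better one according to the fronts and crowding distances in $P_t$.

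\subsubsection{Runtime Analyses}
The following count gives all that we need about the crowding distance.

\begin{lemma}\label{lem:crowd}
Let $F$ be the first front of a population. At most $4k+4$ members of $F$ have positive crowding distance. Every value in $f(F)$ has a representative $x\in F$ with $\cDis(x)>0$ such that at most $2k+4$ members of $F$, and none if $k=0$, have a larger crowding distance.
\end{lemma}
\begin{proof}
If $F$ has only one value, as it must for $k=0$, then only the ends have positive crowding distance, and any end serves as $x$.

Otherwise $\rho=\min\{\rho_1,\rho_2\}$ is positive, because distinct values of $F$ differ in both coordinates. Let $y$ and $z$ have the largest and the smallest $f_1$ in $F$. Then they have the smallest and the largest $f_2$, respectively, and \eqref{eq:f} gives $\rho_1+\rho_2=2(b(y)-b(z))\le2k$. Each difference between consecutive entries of list $j$ enters at most two of the numbers $\gamma_j(x)$. Hence
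\[
\sum_{x\in F\text{ not an end}}\big(\gamma_1(x)+\gamma_2(x)\big)\le2(\rho_1+\rho_2)\le4k.
\]
The summands are non-negative integers, so at most $4k$ of them are positive and at most $2k$ exceed $1$. Including the ends, at most $4k+4$ members have $\cDis>0$, and at most $2k+4$ have $\cDis>1/\rho$.

Given a value, let $x$ be its first representative in a list $j$ with $\rho_j=\rho$. Either $x$ is an end, or its predecessor has a smaller $f_j$ and so $\gamma_j(x)\ge1$. In both cases $\cDis(x)\ge1/\rho$.
\end{proof}

\begin{lemma}\label{lem:select}
Consider the (G)SEMO, the \SMS with $\mu\ge k+1$, or the \NSGA with $N\ge4(k+1)$ on $\omm_k$. Let $p$ be $\frac1{k+1}$, $\frac1\mu$, or $\frac1{15}$, respectively. In every iteration $t$, whatever happened before,
\begin{enumerate}
\item[(1)] every non-dominated value of $R_t$ has a representative in $P_{t+1}$, and
\item[(2)] every non-dominated value of $P_t$ has a representative in $P_t$ that is selected as a parent with probability at least $p$.
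\end{enumerate}
\end{lemma}
\begin{proof}
For the (G)SEMO, (1) holds by definition. The members of $P_t$ are pairwise incomparable, so $|P_t|\le k+1$ by Lemma~\ref{lem:front}, which gives~(2).

For the \SMS, (2) holds by definition, and so does (1) if $R_t$ has several fronts. If it has only one, two of its $\mu+1>k+1$ members share a value by Lemma~\ref{lem:front} and thus contribute zero. A member with an unshared value $u$ has a positive contribution, since no other box contains a point $q>u-(1,1)$. Hence the removed member shares its value with a survivor.

For the \NSGA, apply Lemma~\ref{lem:crowd} to $R_t$. As $N\ge4k+4$, all members of the first front with positive crowding distance survive, which gives~(1). For~(2), apply Lemma~\ref{lem:crowd} to $P_t$ and take the representative $x$ from there. Fair selection always picks $x$, and a round of random selection picks it with probability $1/N$. In a tournament, $x$ is the first contestant with probability $1/N$. Its opponent is then strictly better with probability $0$ if $k=0$, and with probability at most $\frac{2k+4}{N-1}\le\frac{2k+4}{4k+3}\le\frac67$ if $k\ge1$. Against any other opponent, $x$ wins with probability at least $1/2$. So in both randomized schemes each round picks $x$ with probability at least $\frac1{14N}$, and some round does with probability at least $1-e^{-1/14}\ge\frac1{15}$.
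\end{proof}

We can now prove \cite[Theorem~23]{Zhe24}, for both mutation operators and all three parent selection schemes of the \NSGA.

\begin{theorem}\label{thm:moeas}
The expected runtime on $\omm_k$ is $O(\max\{k,1\}n\ln n)$ for the (G)SEMO, $O(\mu n\ln n)$ for the \SMS with $\mu\ge k+1$, and $O(Nn\ln n)$ for the \NSGA with $N\ge4(k+1)$.
\end{theorem}
\begin{proof}
Let $G_i(P)=\min_{x\in P}g_i(x)$. Since the gap respects dominance, this minimum is attained at a non-dominated value of $P$. By Lemma~\ref{lem:select}, we therefore have $G_i(P_{t+1})=G_i(R_t)\le G_i(P_t)$, and some $x\in P_t$ with $g_i(x)=G_i(P_t)$ is selected as a parent with probability at least $p$. If it is, and $y$ is its first offspring, then $G_i(P_{t+1})\le\min\{g_i(x),g_i(y)\}$. Lemma~\ref{lem:gap} yields
\[
\E[G_i(P_{t+1})]\le\Big(1-\frac p{2en}\Big)\E[G_i(P_t)].
\]
The same inequality holds for $\Phi_t=\sum_{i=0}^kG_i(P_t)$, which is zero exactly when $P_t$ covers the Pareto front. By Lemma~\ref{lem:drift}, this takes at most $2enL/p$ iterations in expectation. An iteration costs $N$ evaluations for the \NSGA and one otherwise, and the initialization costs $1$, $\mu$, or $N$ evaluations.
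\end{proof}

\subsection{Summary and Comment}
Lemma~\ref{lem:gap} takes the place of four separate arguments in~\cite{Zhe24}. In the numbering of that paper, these are the time to reach the Pareto front (Lemma~21), the time to spread along it (Lemma~22), the case study of the subproblems (Lemma~16), and the two-phase analysis of each subproblem (proof of Theorem~17). Because we sum the gaps, we also avoid the tail bounds for individual targets and the restart arguments of~\cite{ODNS24,WD24,DKW24}. The only remaining split into stages is due to the MOEA/D having to learn its reference point, and both stages are the same argument.

For the \NSGA, Lemma~\ref{lem:crowd} shows that \emph{every} non-dominated value has a representative that wins a tournament with constant probability per iteration. Thus no distinction is needed between extreme values, values next to an uncovered point, and the others.

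\section{Conclusion}\label{sec:con}
We gave a short common proof of Zheng's runtime bounds for the (G)SEMO, MOEA/D, \NSGA, and \SMS on $\omm_k$. It rests on one fact: the gap to a Pareto front point respects dominance, agrees with the Tchebycheff subproblem, and shrinks multiplicatively under mutation everywhere in the search space. Approaching the front and spreading along it are then the same process. It would be interesting to know which other problems have such gaps, for instance pairs of linear functions with general weights.

\begin{thebibliography}{DPAM02}
\small

\bibitem[AKR24]{AKR24}
D.~Antipov, T.~K\"otzing, and A.~Radhakrishnan.
Greedy versus curious parent selection for multi-objective evolutionary algorithms.
In \emph{PPSN 2024}.

\bibitem[BNE07]{BNE07}
N.~Beume, B.~Naujoks, and M.~Emmerich.
SMS-EMOA: Multiobjective selection based on dominated hypervolume.
\emph{European Journal of Operational Research}, 181:1653--1669, 2007.

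\bibitem[BZLQ23]{BZLQ23}
C.~Bian, Y.~Zhou, M.~Li, and C.~Qian.
Stochastic population update can provably be helpful in multi-objective evolutionary algorithms.
In \emph{IJCAI 2023}.

\bibitem[DG13]{DG13}
B.~Doerr and L.~A. Goldberg.
Adaptive drift analysis.
\emph{Algorithmica}, 65:224--250, 2013.

\bibitem[DJW12]{DJW12}
B.~Doerr, D.~Johannsen, and C.~Winzen.
Multiplicative drift analysis.
\emph{Algorithmica}, 64:673--697, 2012.

\bibitem[DKW24]{DKW24}
B.~Doerr, M.~S. Krejca, and N.~Weeks.
Proven runtime guarantees for how the MOEA/D computes the Pareto front from the subproblem solutions.
In \emph{PPSN 2024}. arXiv:2405.01014.

\bibitem[DPAM02]{DPAM02}
K.~Deb, A.~Pratap, S.~Agarwal, and T.~Meyarivan.
A fast and elitist multiobjective genetic algorithm: NSGA-II.
\emph{IEEE Transactions on Evolutionary Computation}, 6:182--197, 2002.

\bibitem[LTZ04]{LTZ04}
M.~Laumanns, L.~Thiele, and E.~Zitzler.
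Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions.
\emph{IEEE Transactions on Evolutionary Computation}, 8:170--182, 2004.

\bibitem[LZZZ16]{LZZZ16}
Y.-L. Li, Y.-R. Zhou, Z.-H. Zhan, and J.~Zhang.
A primary theoretical study on decomposition-based multiobjective evolutionary algorithms.
\emph{IEEE Transactions on Evolutionary Computation}, 20:563--576, 2016.

\bibitem[ODNS24]{ODNS24}
A.~Opris, D.-C. Dang, F.~Neumann, and D.~Sudholt.
Runtime analyses of NSGA-III on many-objective problems.
In \emph{GECCO 2024}. arXiv:2404.11433.

\bibitem[RBLQ24]{RBLQ24}
S.~Ren, C.~Bian, M.~Li, and C.~Qian.
A first running time analysis of the strength Pareto evolutionary algorithm~2 (SPEA2).
In \emph{PPSN 2024}. arXiv:2406.16116.

\bibitem[WD24]{WD24}
S.~Wietheger and B.~Doerr.
Near-tight runtime guarantees for many-objective evolutionary algorithms.
In \emph{PPSN 2024}, Part~IV, pages 153--168. arXiv:2404.12746.

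\bibitem[Wie80]{Wie80}
A.~P. Wierzbicki.
The use of reference objectives in multiobjective optimization.
In \emph{Multiple Criteria Decision Making Theory and Application}, pages 468--486. Springer, 1980.

\bibitem[ZD22]{ZD22}
W.~Zheng and B.~Doerr.
Approximation guarantees for the non-dominated sorting genetic algorithm II (NSGA-II).
arXiv:2203.02693, 2022.

\bibitem[ZD23]{ZD23}
W.~Zheng and B.~Doerr.
Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II).
\emph{Artificial Intelligence}, 325:104016, 2023. arXiv:2112.08581.

\bibitem[ZD24]{ZD24}
W.~Zheng and B.~Doerr.
Runtime analysis of the SMS-EMOA for many-objective optimization.
In \emph{AAAI 2024}. arXiv:2312.10290.

\bibitem[Zhe24]{Zhe24}
W.~Zheng.
Proven advantage of multiobjective evolutionary algorithms for problems with different degrees of conflict.
arXiv:2408.04207, 2024.

\bibitem[ZL07]{ZL07}
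Q.~Zhang and H.~Li.
MOEA/D: A multiobjective evolutionary algorithm based on decomposition.
\emph{IEEE Transactions on Evolutionary Computation}, 11:712--731, 2007.

\bibitem[ZTL$^+$03]{ZTL03}
E.~Zitzler, L.~Thiele, M.~Laumanns, C.~M. Fonseca, and V.~Grunert da Fonseca.
Performance assessment of multiobjective optimizers: An analysis and review.
\emph{IEEE Transactions on Evolutionary Computation}, 7:117--132, 2003.

\end{thebibliography}
\end{document}
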